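# Identifying the irreducible disjoint factors of a distribution despite wrong independence tests

Claude

*Autonomous unpublished manuscript*

**Résumé**

*Gasse et Aussem ont montré que $N=\binom n2$ tests d'indépendance conditionnelle deux à deux suffisent à trouver les facteurs disjoints irréductibles de toute loi sur $n$ variables, pourvu que toutes les réponses soient exactes. Nous levons cette condition, sans jamais répéter un test. Une procédure aléatoire corrige $\lfloor n/2\rfloor-1$ réponses fausses avec $(1+o(1))N$ tests en moyenne, et ces deux quantités sont optimales. Nous traitons aussi les erreurs plus nombreuses, les procédures déterministes et les erreurs aléatoires.*

**Mots Clefs**

Indépendance conditionnelle, facteurs disjoints, correction d'erreurs, semi-graphoïdes.

**Abstract**

*Gasse and Aussem showed that $N=\binom n2$ pairwise conditional independence tests reveal the irreducible disjoint factors of any distribution on $n$ variables, provided that every answer is right. We remove this proviso, in a model where repeating a test repeats its error. A randomized procedure withstands $\lfloor n/2\rfloor-1$ wrong answers with $(1+o(1))N$ tests on average, and both quantities are optimal. With a larger number $e$ of wrong answers, $9N$ tests place all but $O(e/n)$ variables correctly, which is the best possible order. Deterministic procedures need $(1+O(1/n))(e+1)N$ tests throughout the correctable range. Independent errors at a constant rate require $\Theta(n^2\log n)$ tests. No assumption is made on the distribution.*

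**Keywords**

Conditional independence, disjoint factors, error correction, semi-graphoids.

## 1 Introduction

When a set of variables $\mathbf V$ falls apart into mutually independent groups,

$$p(\mathbf v)=\prod_{\mathbf F\in\mathcal F_I}p(\mathbf f),$$

each group can be learned and queried on its own. The finest such groups are the *irreducible disjoint factors* (IDFs) of $p$. Gasse and Aussem [6, Thm. 8] identify them for an arbitrary distribution on $n$ variables, with $N=\binom n2$ tests of the form $X\perp\!\!\!\perp Y\mid\mathbf Z$. They name error propagation as a limitation of their procedure, since each conditioning set is built from earlier answers. Indeed, one wrong answer can change the output, and running the same test on the same data will not repair it.

We show that this limitation can be removed at no asymptotic cost. Our main result, Theorem 7, recovers the IDFs of any distribution with probability at least $1-2/n$ and $N+O(n\log^2n)$ expected tests, when up to $\lfloor n/2\rfloor-1$ answers are wrong. No procedure can tolerate one more error. Moreover, $N-O(n)$ pairwise tests are needed for this success probability even without errors.

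The factorization problem has also been studied by Ryabko [11], who finds $k$ factors with $2kn^2$ calls to an exact oracle on sets of variables and derives consistent estimators, and by Marrelec and Giron [10]. Wrong answers have mostly been considered for graphical models. Bromberg and Margaritis [2] use the axioms of conditional independence to overrule unreliable tests. Faller and Janzing [5] study redundant tests, and correct about $n/2$ errors when the model is a spanning tree. Harviainen, Parviainen and Sharma [8] learn Markov and Bayesian networks from an oracle with boundedly many errors, and we adopt this error model. The correction guarantees in [5, 8] rest on a graph representing the true independences, which we do not assume. DePavia et al. [4] learn partitions from faulty same-cluster queries, but their errors do not persist, and a negative independence test does not say that two variables lie in different factors.

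Section 2 sets up the model. Section 3 exhibits the redundancy that makes correction possible, and its limits. Section 4 gives the procedures, and Section 5 discusses their scope.

## 2 Basic concepts

Italic capitals denote variables and bold capitals denote sets of variables. Throughout, $|\mathbf V|=n\ge2$ and $N=\binom n2$.

### 2.1 Disjoint factors

**Def. 1** ([6]). *A set $\mathbf F\subseteq\mathbf V$ is a disjoint factor if $\mathbf F\perp\!\!\!\perp\mathbf V\setminus\mathbf F$. An IDF is a minimal non-empty disjoint factor.*

The IDFs form a partition $\mathcal F_I$ of $\mathbf V$ [6, Thm. 1]. We write $X\sim Y$ when $X$ and $Y$ lie in the same IDF. By [6, Lem. 2], for every $\mathbf Z\subseteq\mathbf V\setminus\{X,Y\}$,

$$X\not\perp\!\!\!\perp Y\mid\mathbf Z\implies X\sim Y.\tag{1}$$

The *distance* between two partitions is the least number of variables whose removal makes them equal. It satisfies the triangle inequality.

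### 2.2 Conditional independence properties

Our procedures rely only on the semi-graphoid properties, valid for all distributions [3, 12]. These are Symmetry and the equivalence

$$\mathbf X\perp\!\!\!\perp\mathbf Y\cup\mathbf W\mid\mathbf Z\iff\mathbf X\perp\!\!\!\perp\mathbf Y\mid\mathbf Z\ \wedge\ \mathbf X\perp\!\!\!\perp\mathbf W\mid\mathbf Z\cup\mathbf Y.$$

The two forward implications are Decomposition and Weak Union. The backward one is Contraction.

### 2.3 Tests and errors

**Def. 2.** *A test is a triple $\tau=(X,Y\mid\mathbf Z)=(Y,X\mid\mathbf Z)$ with distinct endpoints $X,Y$ and $\mathbf Z\subseteq\mathbf V\setminus\{X,Y\}$. It is positive if $X\not\perp\!\!\!\perp Y\mid\mathbf Z$, and negative otherwise. A table reports each test as positive or negative. An error is a test that the table reports wrongly.*

A procedure reads entries of a table, and its number of tests is the number of entries read. The table is fixed before the procedure draws any random numbers. Except in Section 4.4, it contains at most $e$ errors, placed arbitrarily.

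## 3 Problem analysis

The proofs for this section and the next are in the Appendix.

### 3.1 Verdicts instead of answers

We will not try to recover the true answer to each test. A weaker kind of information is enough.

**Def. 3.** *A verdict on $(X,Y\mid\mathbf Z)$ is either "link" or "clear". A link is valid if $X\sim Y$. A clear is valid if the test is negative.*

Both verdicts are valid on a negative test inside an IDF. To *trust* the table is to link exactly when the test is reported positive. By (1), this is valid unless the test is an error.

To *scan* $X$ from $\mathbf Z_0$ along a list, start with $\mathbf Z=\mathbf Z_0$. For each $Y$ of the list in turn, obtain a verdict on $(X,Y\mid\mathbf Z)$, and add $Y$ to $\mathbf Z$ if it is a clear.

The *sweep* along an ordering $V_1,\dots,V_n$ scans each $V_i$ from $\{V_1,\dots,V_{i-1}\}$ along $V_{i+1},\dots,V_n$. It returns the connected components of the graph of links. The procedure of [6, Thm. 8] is the sweep that trusts every answer, and its proof gives slightly more.

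**Lem. 1.** *A sweep whose verdicts are all valid returns $\mathcal F_I$.*

### 3.2 Redundancy among tests

A natural way to confirm a dependence is to test the same pair under other conditioning sets. This is not sufficient.

**Ex. 1.** *Let $\mathbf V$ be uniform on the binary vectors of even parity. There is a single IDF, yet each pair has just one positive test among its $2^{n-2}$, namely the one that conditions on all other variables.*

We therefore also look at other pairs. For $\tau=(X,Y\mid\mathbf Z)$ and $W\notin\{X,Y\}$, define three tests:

| | $\tau^W$ | $\tau^W_X$ | $\tau^W_Y$ |
|---|---|---|---|
| $W\notin\mathbf Z$ | $(X,Y\mid\mathbf Z\cup\{W\})$ | $(X,W\mid\mathbf Z)$ | $(Y,W\mid\mathbf Z)$ |
| $W\in\mathbf Z$, $\mathbf Z'=\mathbf Z\setminus\{W\}$ | $(X,Y\mid\mathbf Z')$ | $(X,W\mid\mathbf Z'\cup\{Y\})$ | $(Y,W\mid\mathbf Z'\cup\{X\})$ |

**Def. 4.** *These three tests form the route of $\tau$ through $W$. It is open if $\tau^W$ is positive, or if $\tau_X^W$ and $\tau_Y^W$ are both positive. The direct route consists of $\tau$ alone, and is open if $\tau$ is positive. A route is reported open if the same condition holds in the table.*

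A test thus has $n-1$ routes, and no two of them share a test.

**Thm. 2.** *If $\tau=(X,Y\mid\mathbf Z)$ is positive, then all its routes are open. If $X\not\sim Y$, then none is open.*

Each single route expresses the familiar exchange rule between pairwise statements in a semi-graphoid (see [12]). Their disjointness is what allows correction. A *vote* on a set of routes gives a link if more than half are reported open, and a clear otherwise.

**Cor. 3.** *A vote on at least $2e+1$ distinct routes of a test gives a valid verdict. In particular, the table determines $\mathcal F_I$ whenever $e\le\lfloor n/2\rfloor-1$.*

### 3.3 Limits of any procedure

**Thm. 4.** *Let $1\le t\le n/2$ and $2e\ge t(n-t)$. There are strictly positive distributions $p$ and $q$, and a single table with at most $e$ errors for each, such that $p$ has two IDFs of sizes $t$ and $n-t$, while $q$ has one IDF.*

The case $t=1$ shows that the bound in Corollary 3 is exact. With $\lfloor n/2\rfloor$ errors, no procedure succeeds on all inputs with probability above $1/2$, even if it reads the whole table. The number of tests is constrained as follows.

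**Thm. 5.** *(i) A procedure that returns $\mathcal F_I$ with probability at least $1-\delta$ on all error-free tables uses at least $(1-2\delta)N$ expected tests on one of them.*

*(ii) A deterministic procedure that returns $\mathcal F_I$ on all tables with at most $e$ errors uses at least $(e+1)N$ tests on one of them.*

## 4 Generic procedures

Voting at every step of a sweep costs $\Theta(n^3)$ tests at the maximal number of errors. By Theorem 5, no deterministic procedure has a better order. Randomization brings the cost back to that of [6].

### 4.1 Up to the correction limit

Call the test on $V_i,V_j$ in a sweep, with $i<j$, a *border* test if $i=1$ or $j=n$, and an *inner* test otherwise. There are $2n-3$ border tests.

**Lem. 6.** *In a sweep along a uniformly random ordering, any fixed test occurs as an inner test with probability less than $1/N$, however the verdicts are obtained.*

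Inner tests can therefore be trusted. Border tests cannot, so shuffling the variables is not a solution by itself.

**Ex. 2.** *Take $n$ mutually independent variables, with $n$ even. Place errors at $(X,Y\mid\mathbf V\setminus\{X,Y\})$ for $n/2-1$ disjoint pairs. The trusting sweep fails whenever $V_n$ belongs to one of these pairs, which has probability $1-2/n$.*

We protect the border by sampling routes, in the spirit of program self-correction [1]. A small sample cannot resolve a nearly tied vote, and near ties can occur without any error. A second level of sampling ensures that a full vote is held only after an error has been read.

**Thm. 7.** *Let $k=\lceil\log_2(2n^2)\rceil$. Sweep along a uniformly random ordering, trust the inner tests, and treat each border test $\tau=(X,Y\mid\mathbf Z)$ as follows. All draws are uniform and independent.*

1. *Draw $k$ routes of $\tau$. If none is reported open, return "clear".*
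2. *In the first of them that is reported open, select one or two tests reported positive that form a path from $X$ to $Y$. Draw $k$ routes of each selected test. If all are reported open, return "link".*
3. *Otherwise, return the vote on all routes of $\tau$.*

*For every distribution and every table with at most $\lfloor n/2\rfloor-1$ errors, the output is $\mathcal F_I$ with probability at least $1-2/n$. The number of tests is always $O(n^2)$, and its expectation is at most $N+O(n\log^2n)$.*

The tolerance is optimal by Theorem 4. The expected cost is optimal up to the additive term $O(n\log^2 n)$ by Theorem 5(i).

### 4.2 Beyond the correction limit

In Theorem 4, the ambiguity involves a factor that contains all but $O(e/n)$ variables. This turns out to be the only obstruction.

**Thm. 8.** *Let $e$ be arbitrary and let $h$ be an integer with $0\le h\le n-2$. Sweep along a uniformly random ordering, trust the inner tests, and treat each border test $\tau=(X,Y\mid\mathbf Z)$, written with $X\in\{V_1,V_n\}$, as follows.*

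1. *Let $d$ be the number of positive reports among $\tau$ and the $n-2$ tests $\tau^W$. Let $s$ be that number among the $n-2$ tests $\tau_X^W$.*
2. *If $d>h$, return "link".*
3. *Otherwise, if $s\ge n-1-2h$, stop and announce that some IDF has at least $n-3h$ variables.*
4. *Otherwise, return "clear".*

*This uses at most $9N$ tests. With probability at least $1-\frac{6e}{n(h+1)}$, it either returns $\mathcal F_I$ or makes a true announcement.*

**Cor. 9.** *For every given $e$, at most $9N$ tests produce, with probability at least $2/3$, a partition that is within distance $54e/n$ of $\mathcal F_I$, and that equals $\mathcal F_I$ if all IDFs have fewer than $n-54e/n$ variables. Conversely, if $n-1\le2e\le N$, no procedure guarantees distance at most $e/(2n)$ with probability above $1/2$.*

For example, if no factor holds more than half of the variables, exact recovery with $O(n^2)$ tests survives any $e<n^2/108$.

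### 4.3 Without randomization

**Thm. 10.** *For every $e\le\lfloor n/2\rfloor-1$, a deterministic procedure returns $\mathcal F_I$ on all tables with at most $e$ errors, using at most $(e+1)(N+12n)$ tests.*

This matches Theorem 5(ii) within a factor $1+O(1/n)$, uniformly in $e$. The procedure, given with its proof, confirms each new link by a vote. It establishes each independence that it needs in $e+1$ ways that share no test. Only the errors actually read matter here, so an adversary may choose them during the run.

### 4.4 Under random errors

Routes also allow a constant fraction of the table to be wrong, if the errors are random.

**Thm. 11.** *Fix a known $\eta\in(0,1/2)$, and let each entry of the table be wrong independently with probability $\eta$. For large $n$, $O(n^2\log n)$ tests recover $\mathcal F_I$ with probability at least $1-1/n$, for every distribution. Success probability $2/3$ on all distributions requires $\Omega(n^2\log n)$ expected tests in the worst case.*

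The lower bound follows directly from a theorem of Gu, Li and Xu [7].

## 5 Discussion

The procedure of [6] can be given the largest possible tolerance to wrong answers while keeping its generality and the leading term of its cost. Two observations make this possible. A sweep needs valid verdicts rather than true answers, and a random sweep is exposed to errors almost only on its $2n-3$ border tests.

These results concern errors in a table, and are not finite-sample guarantees. Faller and Janzing [5] point out that tests tied by the graphoid axioms tend to fail together on a common sample. A dependence too weak to be detected may thus cause far more than $e$ errors. Our conditioning sets can also be as large as those of [6], which Example 1 shows to be unavoidable. Finally, the lower bounds concern pairwise tests only.

It remains open whether the term $O(n\log^2n)$ in Theorem 7 can be made linear, and what the best constants are in Corollary 9 and Theorem 11.

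## A Proofs

We begin with the two inductions in the proof of [6, Thm. 8], in the form needed here. A sweep *from* $\mathbf A$ runs along an ordering of $\mathbf V\setminus\mathbf A$, with $\mathbf A$ added to every conditioning set. A scan or sweep is *sound* if every test it clears is negative. Given complementary sets $\mathbf P,\mathbf Q\subseteq\mathbf V$, say that $\mathbf A$ *separates* if $\mathbf P\setminus\mathbf A\perp\!\!\!\perp\mathbf Q\setminus\mathbf A\mid\mathbf A$.

**Lem. 12.**

*(a) If a sound scan of $X$ from $\mathbf Z_0$ clears the set of variables $\mathbf S$, then $X\perp\!\!\!\perp\mathbf S\mid\mathbf Z_0$.*

*(b) If $\mathbf A$ separates, so does every superset of $\mathbf A$.*

*(c) If $X\in\mathbf P\setminus\mathbf A$, $X\perp\!\!\!\perp\mathbf Q\setminus\mathbf A\mid\mathbf A$, and $\mathbf A\cup\{X\}$ separates, then $\mathbf A$ separates. The same holds with $\mathbf P$ and $\mathbf Q$ exchanged.*

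*(d) If a sweep from $\mathbf A$ is sound and has no link between $\mathbf P$ and $\mathbf Q$, then $\mathbf A$ separates.*

*Proof of Lemma 12.* For (a), apply Contraction at each cleared variable. Part (b) is Weak Union and part (c) is Contraction, both with Symmetry. For (d), each scan clears all later variables on the opposite side. By (a) and Decomposition, the scanned variable is independent of these given $\mathbf A$ and the earlier variables. Since $\mathbf V$ separates trivially, applying (c) from the last variable to the first shows that $\mathbf A$ separates. □

*Proof of Lemma 1.* Let $\mathbf P$ be a returned component. It lies in one IDF because the links are valid. It is a disjoint factor by Lemma 12(d) with $\mathbf A=\emptyset$. By minimality it equals that IDF. □

*Proof of Theorem 2.* An open route joins $X$ to $Y$ by positive tests, so it implies $X\sim Y$ by (1). This proves the second claim.

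For the first, the direct route is immediate. Suppose the route through $W$ is not open. Then $\tau^W$ is negative and, up to exchanging $X$ and $Y$, so is $\tau_X^W$.

If $W\notin\mathbf Z$, we have $X\perp\!\!\!\perp W\mid\mathbf Z$ and $X\perp\!\!\!\perp Y\mid\mathbf Z\cup\{W\}$. Contraction gives $X\perp\!\!\!\perp\{Y,W\}\mid\mathbf Z$, so $\tau$ is negative by Decomposition.

If $W\in\mathbf Z$, we have $X\perp\!\!\!\perp Y\mid\mathbf Z'$ and $X\perp\!\!\!\perp W\mid\mathbf Z'\cup\{Y\}$. Contraction gives $X\perp\!\!\!\perp\{Y,W\}\mid\mathbf Z'$, so $\tau$ is negative by Weak Union. □

*Proof of Corollary 3.* The routes are disjoint, so at most $e$ of them contain an error, which is fewer than half. By Theorem 2, a positive test is never cleared, and variables in different IDFs are never linked. If $2e+1\le n-1$, such a vote is available for every test, and Lemma 1 applies. □

*Proof of Theorem 4.* Let $V_i=(U_i,B_i)$, where the binary vectors $(U_i)$ and $(B_i)$ are independent. Conditional mutual information is additive over these two vectors. Hence a test is positive exactly when the corresponding test is positive for at least one of them.

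Under both $p$ and $q$, take independent fair bits $H_1,H_2$. Let $U_i$ be a copy of $H_1$ for $i\le t$ and of $H_2$ for $i>t$, each copy being flipped independently with probability $1/3$. The two groups are independent, so all tests across them are negative for $(U_i)$. Given any values of other copies, two copies of $H_a$ have covariance equal to $1/9$ times the conditional variance of $H_a$, which is non-zero. So all tests within a group are positive.

Under $p$, let $(B_i)$ be uniform, so that it has no positive test. Under $q$, give $b\in\{0,1\}^n$ the mass

$$2^{-n}\left(1+\tfrac12(-1)^{b_1+\dots+b_n}\right).$$

Any $n-1$ coordinates are then uniform, and any two are dependent given all the others. The positive tests of $(B_i)$ are exactly those that condition on all other variables.

By (1), the IDFs of $p$ are the two groups, and $q$ has one IDF. The error-free tables of $p$ and $q$ differ in exactly $t(n-t)\le2e$ entries, one for each pair across the groups. Split these entries into two sets of size at most $e$. Report as $p$ on the first set, as $q$ on the second, and as both elsewhere. □

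*Proof of Theorem 5.* Let $p_0$ consist of independent fair bits. Let $p_{XY}$ be the same, except that $X=Y$. No test is positive for $p_0$, and the positive tests of $p_{XY}$ are those with endpoints $X,Y$.

(i) Run the procedure on these two error-free tables with the same random numbers. With probability at least $1-2\delta$ both outputs are right, hence different. The run on $p_0$ must then read a test with endpoints $X,Y$. Sum over the $N$ pairs.

(ii) Suppose the run on the error-free table of $p_0$ reads at most $e$ tests with endpoints $X,Y$. Report these as negative in the table of $p_{XY}$. The new table has at most $e$ errors and produces the same run, whose output is now wrong. So every pair accounts for at least $e+1$ tests. □

*Proof of Lemma 6.* Fix $(X,Y\mid\mathbf Z)$, and put $a=|\mathbf Z|$ and $b=n-2-a$. Suppose the test occurs with $X=V_i$, $Y=V_j$ and $1<i<j<n$. Whatever the verdicts, all variables before $X$ are in $\mathbf Z$, and none after $Y$ is.

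Among the variables strictly between $X$ and $Y$, let $u$ be the number in $\mathbf Z$ and $v$ the number outside $\mathbf Z$. Then $a-u=i-1\ge1$ and $b-v=n-j\ge1$. The number of orderings with these properties is

$$a!\,b!\sum_{u=0}^{a-1}\sum_{v=0}^{b-1}\binom{u+v}{u}=a!\,b!\left(\binom{a+b}{a}-1\right)<(n-2)!,$$

by two applications of the hockey-stick identity. The same count applies with $X$ and $Y$ exchanged. The probability is therefore below $2(n-2)!/n!=1/N$. □

In the next two proofs, $e_U$ is the number of errors with endpoint $U$. Thus $\sum_Ue_U\le2e$, and $\mathbb E[e_{V_i}]\le2e/n$ for each position $i$ of a random ordering.

*Proof of Theorem 7.* Here $2e\le n-2$. Call a route *faulty* if it contains an error. Fewer than half of the routes of any test are faulty.

We first bound the probability of failure. By Lemma 6, some inner test is an error with probability at most $e/N<1/n$. Now condition on the ordering and on the run up to a border test $\tau=(X,Y\mid\mathbf Z)$. Step 3 is always valid by Corollary 3, and there are three cases.

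- If $\tau$ is positive, only a clear at step 1 can be invalid. By Theorem 2 it requires $k$ faulty draws.
- If $X\not\sim Y$, only a link at step 2 can be invalid. One selected test has its endpoints in different IDFs, so all $k$ routes drawn for it must be faulty.
- Otherwise both verdicts are valid.

Each border verdict is thus invalid with probability at most $2^{-k}$. By Lemma 1, the procedure fails with probability at most $1/n+2n\,2^{-k}\le2/n$.

We now count tests. The inner tests number at most $N$. For each border test, steps 1 and 2 read at most $9k$ entries, and step 3 reads fewer than $3n$. This gives the worst-case bound.

If no drawn route is faulty, then step 3 is not reached. Indeed, any tests selected at step 2 are then positive, so their drawn routes are open by Theorem 2 and are reported as such.

Every test in a route of $\tau$ has $X$ or $Y$ as an endpoint, so $\tau$ has at most $e_X+e_Y$ faulty routes. The expected number of faulty draws at step 1 is therefore at most $k(e_X+e_Y)/(n-1)$.

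Let $S$ be the sum of $e_W$ over the $k$ routes drawn at step 1, where a direct route contributes $0$. Then $\mathbb E[S]\le 2ek/(n-1)\le k$. The selected tests have endpoints $\{X,Y\}$, or $\{X,W\}$ and $\{Y,W\}$ for a drawn $W$. Given step 1, the expected number of faulty draws at step 2 is thus at most $k(e_X+e_Y+2S)/(n-1)$. Consequently, step 3 is reached with conditional probability at most

$$\frac{2k(e_X+e_Y+k)}{n-1}.$$

Averaging over the ordering bounds this by $2k(k+2)/(n-1)$ at each of the $2n-3$ border positions. The expected number of votes is at most $4k(k+2)$, and the expected number of tests is at most

$$N+18kn+12k(k+2)n=N+O(n\log^2n).\qquad\square$$

*Proof of Theorem 8.* The number of tests is at most $\binom{n-2}2+(2n-3)^2\le9N$.

Consider the three events $e_{V_1}>h$, $e_{V_n}>h$, and "some inner test is an error". Each has probability at most $2e/(n(h+1))$. For the first two this is Markov's inequality. For the third it follows from Lemma 6 and $h+1\le n-1$.

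Assume that none of them occurs. Inner verdicts are then valid. The $2n-3$ entries read for a border test all have endpoint $X$, so at most $h$ of them are wrong.

- If $d>h$, some test with endpoints $X,Y$ is positive, and the link is valid by (1).
- If $s\ge n-1-2h$, at least $n-1-3h$ of the tests $\tau_X^W$ are positive. By (1), the IDF of $X$ has at least $n-3h$ variables.
- If $\tau$ is positive, Theorem 2 shows that $\tau^W$ or $\tau_X^W$ is positive for every $W$. Counting $\tau$ itself, we get $d+s\ge n-1-h$. A clear requires $d+s\le h+(n-2-2h)=n-2-h$, so it is valid.

Hence any announcement is true, and if there is none, Lemma 1 applies. □

*Proof of Corollary 9.* Put $h=\lfloor18e/n\rfloor$. If $h>n-2$, any output meets the claim. Otherwise run the procedure of Theorem 8, and output $\{\mathbf V\}$ upon an announcement. Its failure probability is below $1/3$. A true announcement places $\{\mathbf V\}$ within distance $3h\le54e/n$ of $\mathcal F_I$, and is impossible if all IDFs have fewer than $n-54e/n$ variables.

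For the converse, put $t=\lfloor2e/(n-1)\rfloor$. Then $1\le t\le n/2$, $t(n-t)\le2e$ and $t>e/n$. The two partitions of Theorem 4 are at distance $t$, so no output is within $e/(2n)$ of both. Since they arise from the same table, the two success probabilities sum to at most $1$. □

*Proof of Theorem 10.* We maintain a partition into *blocks*, initially singletons. Let $\mathbf B(X)$ be the current block of $X$. Every verdict on a test $(X,Y\mid\mathbf Z)$ is obtained as follows.

- If $Y\in\mathbf B(X)$, link without reading anything.
- Otherwise *consult* the test, that is, read its entry. If it is reported negative, clear.
- If it is reported positive, vote on its direct route and $2e$ other routes, chosen by a fixed rule. If the vote gives a link, merge the two blocks.

By Corollary 3, all links are valid, so every block stays inside an IDF. A clear can be invalid only on an error. Therefore:

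$$\text{among }e+1\text{ scans or sweeps with pairwise disjoint sets of cleared tests, one is sound.}\tag{2}$$

At most $n-1$ votes give a link. A vote that gives a clear concerns a negative test reported positive, and there are at most $e$ such tests. All votes together thus read at most $6e(n-1+e)\le9en$ additional entries.

*First phase.* Start with $\mathbf A=\emptyset$, and write $\mathbf R=\mathbf V\setminus\mathbf A$. This phase runs while $\mathbf R\ne\emptyset$ and all blocks have at most $e$ variables. The condition is checked before each scan.

Pick $X\in\mathbf R$ and fix a cyclic order on $\mathbf L=\mathbf R\setminus\{X\}$. Repeatedly choose a *helper* $W\notin\mathbf B(X)$ not yet chosen for this $X$, taking it in $\mathbf L$ whenever possible.

- If $W\in\mathbf L$, scan $X$ from $\mathbf A$ along $\mathbf L$, in cyclic order starting at $W$. Abandon the scan if its first verdict is a link.
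- If $W\in\mathbf A$, scan $X$ from $\mathbf A\setminus\{W\}$ along $\mathbf L$ followed by $W$.

The scan *succeeds* if it clears $W$. After $e+1$ successes, move $X$ to $\mathbf A$ and pick the next variable.

A helper is always available. The helper of a failed scan lies in $\mathbf B(X)$, so at most $e$ variables outside $\mathbf B(X)$ have already been chosen, whereas $|\mathbf V\setminus\mathbf B(X)|\ge n-e>e$.

For fixed $X$, a test $(X,Y\mid\mathbf Z)$ of a successful scan determines its helper. If $W\in\mathbf A$, then $\mathbf A\setminus\mathbf Z=\{W\}$. If $W\in\mathbf L$, then $\mathbf A\subseteq\mathbf Z$, and $W$ is the first element of $(\mathbf Z\cup\{Y\})\cap\mathbf L$ met after $Y$ in the cyclic order, allowing a full turn.

By (2), one of the $e+1$ successful scans is sound. Apply Lemma 12(a) to it, then Weak Union if its helper is in $\mathbf A$, then Decomposition. Just before $X$ is moved, we obtain

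$$X\perp\!\!\!\perp\mathbf R\setminus\mathbf B(X)\mid\mathbf A.\tag{3}$$

*Second phase.* If $\mathbf R\ne\emptyset$ when the first phase ends, some block has at least $e+1$ variables. Let $\mathbf G$ be the set of its variables at that moment. Fix an order on $\mathbf T=\mathbf R\setminus\mathbf G$ and a cyclic order on $\mathbf C=\mathbf R\cap\mathbf G$. For each of $e+1$ distinct helpers $W\in\mathbf G$, perform one sweep.

- If $W\in\mathbf C$, sweep from $\mathbf A$ along $W$, then $\mathbf T$, then the rest of $\mathbf C$ in cyclic order after $W$.
- If $W\in\mathbf A$, sweep from $\mathbf A\setminus\{W\}$ along $\mathbf T$, then $\mathbf C$, then $W$.

Again a cleared test, with conditioning set $\mathbf Z$, determines its helper. If $W\in\mathbf A$, then $\mathbf A\setminus\mathbf Z=\{W\}$. If $W\in\mathbf C$, then $\mathbf A\subseteq\mathbf Z$, and at most one endpoint is in $\mathbf C$, since tests inside a block are linked. If neither endpoint is in $\mathbf C$, then $\mathbf Z\cap\mathbf C=\{W\}$. If the endpoint $Y$ is in $\mathbf C$, then $W$ is the first element of $(\mathbf Z\cup\{Y\})\cap\mathbf C$ met after $Y$, allowing a full turn. By (2), one sweep is sound.

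*Correctness.* The procedure returns its final blocks. Let $\mathbf P$ be one of them and $\mathbf Q$ its complement. No link joins $\mathbf P$ to $\mathbf Q$. The final set $\mathbf A$ separates: this is trivial if $\mathbf A=\mathbf V$, and otherwise follows from the sound sweep by Lemma 12(d) and (b).

Now undo the moves of the first phase in reverse order. By (3), Decomposition and Lemma 12(c), each earlier value of $\mathbf A$ separates. So $\emptyset$ separates, and $\mathbf P$ is a non-empty disjoint factor contained in an IDF. It equals that IDF.

*Cost.* Let $r$ be the final size of $\mathbf R$. A successful scan consults at most $|\mathbf R|$ tests, and a sweep of the second phase at most $\binom{r+1}2$. The successful scans of the moved variables and the second phase therefore consult at most

$$(e+1)\left(\sum_{m=r+1}^nm+\binom{r+1}2\right)=(e+1)(N+n)$$

tests. The first phase interrupts the treatment of at most one variable, whose successful scans add at most $(e+1)n$.

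Each failed scan causes a merge, so there are at most $n-1$ of them. One with helper in $\mathbf L$ consults one test. Before one with helper in $\mathbf A$, all of $\mathbf L\setminus\mathbf B(X)$ has already been chosen. This set then has at most $e$ elements, so the scan consults at most $e+1$ tests. Adding the votes, the total is at most

$$(e+1)(N+3n)+9en\le(e+1)(N+12n).\qquad\square$$

*Proof of Theorem 11.* Put $m=\lceil200\ln n/(1-2\eta)^2\rceil$, and take $n$ large enough that $m\le n-2$. For every test $\tau$, fix $m$ of its non-direct routes in advance. Their $3m$ entries form the *neighbourhood* of $\tau$.

Score a route by counting $2$ if $\tau^W$ is positive, and $1$ for each of $\tau_X^W,\tau_Y^W$ that is positive. The true score $\sigma$ is at least $2$ for an open route and at most $1$ otherwise. The reported score lies in $[0,4]$ and has mean $4\eta+(1-2\eta)\sigma$.

Run a sweep that links when the average of the $m$ reported scores exceeds $4\eta+\frac32(1-2\eta)$, and clears otherwise. It reads at most $3mN$ entries. Call a test *bad* if this rule would give it an invalid verdict. By Theorem 2 and Hoeffding's inequality [9], a fixed test is bad with probability at most

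$$\exp\left(-m(1-2\eta)^2/32\right)\le n^{-6}.$$

The sweep chooses its tests adaptively, so a further step is needed. An entry belongs to at most $3(n-2)$ neighbourhoods. As $\tau^W$, it determines $\tau$ once $W$ is chosen. As $\tau_X^W$, it determines $\tau$ once we choose which endpoint is $W$ and which other variable is $Y$.

Say that a test is *touched* when the first entry of its neighbourhood is about to be read. At that moment its whole neighbourhood is unread, so given the past it is bad with probability at most $n^{-6}$. At most $9mNn\le5n^4$ tests are touched, including all those that receive a verdict. With probability at least $1-5/n^2\ge1-1/n$ none is bad, and Lemma 1 applies.

For the lower bound we use [7, Thm. 1.2]: if each edge query is flipped independently with a fixed probability $\eta\in(0,1/2)$, repetitions being allowed, then deciding with error probability at most $1/3$ whether an $n$-vertex graph is connected takes $\Omega(n^2\log n)$ expected queries.

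Given a graph, put an independent fair bit on each edge, and let $V_i$ be the tuple of bits on the edges at vertex $i$. Conditioning on $\mathbf Z$ fixes some bits and leaves the others independent. It never fixes the bit of an edge $ij$ with $V_i,V_j\notin\mathbf Z$. Hence $(V_i,V_j\mid\mathbf Z)$ is positive exactly when $ij$ is an edge, and the IDFs are the connected components. Answering the first reading of each entry by a fresh noisy edge query turns any procedure for $\mathcal F_I$ into one for connectivity, with the same number of queries. □
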